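# On the Convergence of Anderson's Algorithm for a Covariance Matrix with Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Anderson's algorithm for fitting a Gaussian covariance matrix with prescribed zeros, in its original form: it starts from the identity, takes full steps and is carried out in exact arithmetic. We show that there is a fixed covariance graph for which it is undecidable whether the algorithm converges for a given rational positive definite sample covariance matrix. This follows from a universality theorem: every bounded orbit of a polynomial map with rational coefficients is reproduced by the algorithm on a suitable graph. The iterates in these constructions are indefinite. We also determine the graphs for which the algorithm converges whenever its iterates are defined. They are the graphs whose connected components are unions of at most two cliques. For every graph with an induced path on four vertices, an open set of sample covariance matrices leads to a persistent oscillation between positive definite matrices.

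*Some key words*: Anderson's algorithm; Covariance graphs; Fisher scoring; Maximum likelihood estimation; Undecidability.

## 1. Introduction

This paper concerns the scoring algorithm of Anderson (1973), applied to covariance matrices in which some entries are known to vanish. For example, suppose that four variables satisfy $\sigma_{13}=\sigma_{24}=0$ and that we observe

$$
S=\frac1{16}\begin{pmatrix}16&4&9&4\\4&16&4&9\\9&4&16&4\\4&9&4&16\end{pmatrix}. \tag{1.1}
$$

Started from the identity, the algorithm first replaces the entries $9/16$ by zero. Its second step returns $(15/16)I$, and it then alternates between these two matrices forever.

Chaudhuri, Drton and Richardson (2007) pointed out that it was not known when Anderson's algorithm converges, or when its limit points are positive semi-definite. This motivated their Iterative Conditional Fitting algorithm. We take up the question of convergence, which can be read in two ways.

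The first reading asks which zero patterns guarantee convergence for all data. In §4 we show that they are the patterns whose graph has no induced three-leaf star, four-vertex path or four-cycle. In the presence of an induced four-vertex path, the algorithm fails to converge with positive probability, even under a correctly specified model.

The second reading fixes the pattern and asks for a criterion in terms of $S$. Our main result is that, for one particular pattern, no computable criterion exists. In §5 we show that the algorithm can reproduce any bounded polynomial recursion with rational coefficients. In §6 we use this to encode the halting problem. The construction also gives runs that converge to indefinite matrices.

## 2. Covariance graph models and Anderson's algorithm

Let $G=(V,E)$ be a graph. For a symmetric $V\times V$ matrix $M$, let $[M]_G$ be the matrix that agrees with $M$ on the diagonal and on the edges and is zero elsewhere. Put $\mathbf L(G)=\{M: M=[M]_G\}$. The *Gaussian covariance graph model* consists of the normal distributions whose covariance matrix is a positive definite element of $\mathbf L(G)$. The sample covariance matrix $S$ is always assumed positive definite.

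Given an invertible $\Sigma\in\mathbf L(G)$ with inverse $K$, one step of Anderson's algorithm finds $\Sigma^+\in\mathbf L(G)$ from the linear equations

$$
[K(\Sigma^+-S)K]_G=0. \tag{2.1}
$$

Equivalently,

$$
\Sigma^+=S+\Sigma N\Sigma\quad\text{for some symmetric }N\text{ with }[N]_G=0. \tag{2.2}
$$

We call $\Sigma$ *regular* if it is invertible and the information form

$$
\mathcal I(Z,\tilde Z)=\operatorname{tr}(KZK\tilde Z)
$$

is non-degenerate on $\mathbf L(G)$. This is the condition for (2.1) to have a unique solution. Positive definite matrices are regular.

The *run* for $S$ is the sequence $\Sigma^{(0)}=I$, $\Sigma^{(t+1)}=(\Sigma^{(t)})^+$. In particular, $\Sigma^{(1)}=[S]_G$. The run is *defined* if all its terms are regular. Each iterate is a rational function of $S$ and equals $I$ when $S=I$. Hence, for almost every $S$, the run is defined and all principal minors of all the inverses $(\Sigma^{(t)})^{-1}$ are non-zero.

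Examples extend from an induced subgraph $G_A$ to $G$. At a matrix $\Sigma_A\oplus I$, the form $\mathcal I$ is an orthogonal sum of three kinds of terms:

- the information form for $G_A$;
- a positive definite form on the entries outside $A$;
- for each $v\notin A$, twice the form given by the principal submatrix of $\Sigma_A^{-1}$ on the neighbours of $v$ in $A$.

Together with (2.1), this gives the following.

**Lemma 1.** *Suppose that the run $(\Sigma_A^{(t)})$ for $S_A$ on $G_A$ is defined and that all principal minors of the inverses of its terms are non-zero. Then the run for $S_A\oplus I$ on $G$ is defined and equals $(\Sigma_A^{(t)}\oplus I)$.*

## 3. Existing results

Anderson (1973) showed that one step from a consistent estimator is asymptotically efficient. Szatrowski (1980) characterized the linear covariance models in which one step always gives the maximum likelihood (ML) estimate. Among covariance graphs, these correspond to disjoint unions of cliques. Drton and Richardson (2003) noted that the iterates may be indefinite and that the likelihood may decrease. Zwiernik, Uhler and Richards (2017) studied a region in which the log-likelihood is concave, with applications to hill-climbing methods. Cycling of Fisher scoring is known in generalized linear models (Marschner, 2011).

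Convergence of Newton's method is undecidable in the real-number model of computation (Blum et al., 1998). That result rests on the geometry of Julia sets, whereas ours concerns Turing machines with rational input. Closer in spirit is the PSPACE-hardness of predicting online gradient descent (Chatziafratis, Roughgarden and Wang, 2019).

Turing machines have been simulated by analytic maps (Koiran and Moore, 1999) and by polynomial differential equations (Graça, Campagnolo and Buescu, 2008; Cardona, Miranda and Peralta-Salas, 2022). We need a polynomial map in discrete time with bounded orbits, and give a direct construction in §6. It uses the two-counter simulation of Minsky (1967), the familiar encoding of a counter $c$ by $2^{-c}$, and error correction in the spirit of Graça et al.

## 4. Graphs with guaranteed convergence

### 4.1 Unions of two cliques

Let $V$ be the disjoint union of $A$, $B$ and $C$, and let the non-edges be exactly the pairs in $A\times B$. We call such a graph a *union of two cliques*. Put $R=A\cup B$ and $D=S_{AA}\oplus S_{BB}$.

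The matrix $N$ in (2.2) is supported on $A\times B$ and $B\times A$, and $\Sigma_{RR}$ is block-diagonal. Hence $\Sigma^{(t)}_{RR}=D$ for $t\ge1$, and from then on $N_{RR}=D^{-1}(D-S_{RR})D^{-1}$. In terms of $\beta=\Sigma_{CR}D^{-1}$, the other blocks of (2.2) are

$$
\beta^+=S_{CR}D^{-1}+\beta(I-S_{RR}D^{-1}),\qquad
\Sigma^+_{CC}=S_{CC}+\beta(D-S_{RR})\beta'. \tag{4.1}
$$

The matrix $2D-S_{RR}$ is obtained from $S_{RR}$ by changing the signs of the variables in $B$, so both are positive definite. The eigenvalues of $I-S_{RR}D^{-1}$ therefore lie in $(-1,1)$, and $\beta$ converges geometrically to $\hat\beta=S_{CR}S_{RR}^{-1}$.

The limit has marginal covariance $D$, regression coefficients $\hat\beta$ and conditional covariance $S_{CC}-\hat\beta S_{RR}\hat\beta'$. These maximize the marginal and the conditional likelihood, so the limit is the ML estimate.

### 4.2 The star and the four-cycle

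For the star with centre $C$ and set of leaves $R$, $|R|=3$, the same calculation gives (4.1) with $D=\operatorname{diag}(S_{RR})$. If the correlations among the leaves are close to $3/4$, then $I-S_{RR}D^{-1}$ has an eigenvalue close to $-3/2$. The initial error is $\beta^{(1)}-\hat\beta=-\hat\beta(I-S_{RR}D^{-1})$, so the run is unbounded for almost every $S_{CR}$. Lemma 1 applies to almost all of these matrices $S$.

For the four-cycle, let $J$ be the adjacency matrix and $O$ the adjacency matrix of the complement. The matrix (1.1) is $S=I+J/4+9O/16$. It is positive definite, as is $\Sigma^{(1)}=I+J/4$. From $JO=OJ=J$ and $J^2=2I+2O$ we get

$$
S-\tfrac12\Sigma^{(1)}O\,\Sigma^{(1)}=\tfrac{15}{16}I.
$$

By (2.2), this is $\Sigma^{(2)}$. The step is unchanged when $\Sigma$ is multiplied by a scalar, so $\Sigma^{(3)}=\Sigma^{(1)}$. Lemma 1 applies again.

### 4.3 The path on four vertices

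Suppose that $G$ contains the induced path $1\leftrightarrow3\leftrightarrow4\leftrightarrow2$. We first work on the path itself. Let $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $r=1/4$ and $s=\{(1+\eta)/2\}^{1/2}$, with $\eta\ge0$ small. Put

$$
S_\eta=\begin{pmatrix}I+rX&sX\\sX&I\end{pmatrix},\qquad
\Sigma(b,\lambda,\ell)=\begin{pmatrix}I&bI\\bI&(\ell+b^2)I+\lambda X\end{pmatrix}.
$$

We have $\|S_0-I\|<1$ in the operator norm, so $S_\eta$ is positive definite. In (2.2) take

$$
N=\begin{pmatrix}-(r+2bm)X&mX\\mX&0\end{pmatrix},\qquad m=\frac{rb-s}{\ell}.
$$

This shows that, at positive definite points of the family $\Sigma(b,\lambda,\ell)$, the step is

$$
b^+=\frac{\lambda(rb-s)}{\ell},\qquad \lambda^+=rb^2-2sb,\qquad \ell^+=1+2bb^+-(b^+)^2. \tag{4.2}
$$

Two steps preserve the plane $\lambda=0$. On it they send $b$ to $sb(2s-rb)$, and the result does not depend on $\ell$. Thus, for $\eta>0$ and $b_*=\eta/(rs)$, the point $(b_*,0,1-b_*^2)$ has period two. At this point the Jacobian of the two-step map has the eigenvalues

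$$
0,\qquad 1-\eta,\qquad \frac{1-\eta}{1-b_*^2}. \tag{4.3}
$$

The last is the multiplier transverse to the plane. Since $b_*^2=O(\eta^2)$, all three lie in $[0,1)$ for small $\eta>0$.

To reach this cycle from the identity, let $\Gamma_b$ be the congruence by $\begin{pmatrix}I&0\\bI&I\end{pmatrix}$. It preserves the zero pattern, so it commutes with the algorithm when applied to both the data and the iterate. We have $\Gamma_{b_*}(I)=\Sigma(b_*,0,1)$, which (4.2) maps onto the cycle. Hence the run on $G$ for $\Gamma_{-b_*}(S_\eta)\oplus I$ has period two from its first step onwards.

It remains to show that the cycle attracts in all directions of $\mathbf L(G)$. As $\eta\downarrow0$, it shrinks to $I$. Let $\Delta=(S_0-I)\oplus0$. Differentiating (2.1) at $\eta=0$ and $\Sigma=I$ gives the Jacobian

$$
Z\mapsto-[Z\Delta+\Delta Z]_G .
$$

On the three edges of the path, this map is

$$
(z_{13},z_{24},z_{34})\mapsto-2^{-1/2}(z_{34},\,z_{34},\,z_{13}+z_{24}),
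$$

with eigenvalues $0$ and $\pm1$. On the edges between the path and any one outside vertex, it is a principal submatrix of $-\Delta$ and has norm less than one. On the other entries it is zero.

Therefore, for small $\eta>0$, the two-step Jacobian has exactly two eigenvalues near one, and the others lie inside the unit disc. The two near one are those in (4.3), so the cycle is attracting. By the implicit function theorem it persists under small perturbations of $S$, and by continuity $[S]_G$ remains in its basin of attraction.

### 4.4 Convergence

A connected graph with no induced four-vertex path or four-cycle has a vertex adjacent to all others (Wolk, 1965). Indeed, let $v$ have maximal degree and suppose that $v,u,w$ is an induced path. Then $v$ has a neighbour $z\ne u$ that is not adjacent to $u$, and $z,v,u,w$ induce a path or a cycle.

Remove all vertices that are adjacent to all others. By the same fact, what remains is empty or disconnected. If there is no induced three-leaf star, the remainder has no three pairwise non-adjacent vertices, so it is empty or consists of two disjoint cliques. Conversely, a union of two cliques contains none of the three subgraphs. Since (2.1) separates over connected components, we have proved the following.

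**Theorem 2.** *For a graph $G$, the following are equivalent.*

*(i) Every defined run of Anderson's algorithm on $G$ converges.*

*(ii) $G$ has no induced three-leaf star, four-vertex path or four-cycle.*

*(iii) Every connected component of $G$ is a clique or a union of two cliques.*

*Under these conditions every defined run converges geometrically to the ML estimate. If $G$ has an induced four-vertex path, then for a non-empty open set of matrices $S$ the iterates are positive definite and approach a cycle of period two.*

When the sample size exceeds $|V|$, this open set has positive probability under every non-singular normal distribution. The running example of Chaudhuri et al. (2007) and both of their graphs for the yeast data contain an induced four-vertex path.

## 5. Polynomial recursions within Anderson's algorithm

### 5.1 The idea of the construction

Fix a polynomial map $f:\mathbb R^d\to\mathbb R^d$ with rational coefficients and a positive integer $M$. Call $x$ *admissible* if its orbit $x_n=f^n(x)$, $n\ge0$, stays in $[-M,M]^d$. All graphs and constants below are computable from $f$ and $M$, and do not depend on $x$.

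The starting point is the identity

$$
\begin{pmatrix}W&I\\I&0\end{pmatrix}^{-1}=\begin{pmatrix}0&I\\I&-W\end{pmatrix}.
$$

For matrices of this form, (2.1) becomes a quadratic recursion in $W$. In §5.2 we show that recursions of this type can simulate $f$.

The obstacle is that $KSK$ is positive definite, so the diagonal equations of (2.1) leave a residual that depends on $W$. In §5.3 we add variables that make this residual constant. In §5.4 we cancel the constant against many positive definite blocks, which also allow us to start from the identity. Finally, in §5.5 we show that every iterate is regular.

### 5.2 A quadratic recursion on the edges of a graph

By forming one monomial at a time, write $f=g_j\circ\dots\circ g_1$ with maps $g_i$ of degree at most two. Consider the recursion

$$
(z^1,\dots,z^j)\mapsto\big(g_j(z^j),\,g_1(z^1),\dots,g_{j-1}(z^{j-1})\big),
$$

started at $z^i=g_{i-1}\circ\dots\circ g_1(x)$. After $n$ steps,

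$$
z^i=g_{i-1}\circ\dots\circ g_1\big(x_{\lceil(n-i+1)/j\rceil}\big).
$$

Append a coordinate that equals one and is updated by squaring. The recursion can then be written as $z_{n+1}=g(z_n)$, where every coordinate of $g(z)$ is a linear combination of products $z[a]z[b]$ of coordinates of $z$.

We build an auxiliary graph $H$ around a central vertex $o$. For each pair $a\le b$, add a new edge $uv$ and three internally disjoint paths of length four. Two are *input paths*, from $o$ to $u$ and from $o$ to $v$. The third is an *output path* from $u$ to $o$. Every edge carries a number, and the numbers are updated simultaneously as follows.

1. The first edges of the two input paths receive the coordinates $a$ and $b$ of $g$, respectively. These are computed linearly from the products stored on the last edges of all the output paths.
2. The edge $uv$ receives $\varepsilon$ times the product of the values on the last edges of its two input paths.
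3. The first edge of the output path receives $1/\varepsilon$ times the value on $uv$.
4. Every other edge receives the value on its predecessor.

Here $\varepsilon\in(0,1]$ will be chosen below. At time $t=1$, put $z_0[a]$ and $z_0[b]$ along the two input paths, $\varepsilon z_0[a]z_0[b]$ on $uv$, and $z_0[a]z_0[b]$ along the output path.

A value passes through nine positions on its way from $o$ back to $o$. By induction, at time $t$ position $i$ carries the corresponding coordinate or product for $z_{\lceil(t-i)/9\rceil}$.

Let $U_t$ be the symmetric matrix, indexed by the vertices of $H$, that has these values on the edges and is zero elsewhere. It has the following properties.

- For $d$ fixed edges, the entries of $U_{9jn+1}$ form the vector $x_n$.
- The sequence $(U_t)$ converges if and only if $(x_n)$ does.
- There is an integer $M_1$, independent of $\varepsilon$, with $(U_t^2)_{ii}\le M_1$ for all $i$, all $t$ and all admissible $x$.

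Set $\rho=1/\{8(1+M_1)\}$ and $\varepsilon=\rho/2$.

The graph $H$ has no cycle shorter than eight, so a path of length two or three is the unique shortest path between its endpoints. If the edge $ih$ receives $c$ times the value on the edge $hl$, set $A_{il}=c$. If $uv$ receives $\varepsilon$ times the product of the values on $lu$ and $vm$, set $R_{lm}=R_{ml}=\varepsilon$. Let all other entries of $A$ and $R$ be zero. By uniqueness of the paths,

$$
U_{t+1}=AU_t+U_tA'+U_tRU_t\quad\text{on the edges of }H. \tag{5.1}
$$

The matrix $A$ is supported on pairs at distance two, the matrix $R$ is supported on pairs at distance three, and $\|R\|=\varepsilon$.

We now add a diagonal. Let $W_1=U_1$, let $W_t$ agree with $U_t$ off the diagonal, and let

$$
(W_{t+1})_{ii}=-2\rho\,(W_t^2)_{ii}=-2\rho\big\{(W_t)_{ii}^2+(U_t^2)_{ii}\big\}. \tag{5.2}
$$

As a function of $(W_t)_{ii}$, the right-hand side maps $[-1,1]$ into itself with Lipschitz constant at most $1/2$. Hence $(W_t)$ is bounded, and it converges if and only if $(U_t)$ does.

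Since $W_t$ is supported on pairs at distance at most one, the supports of $A$ and $R$ give

$$
\begin{gathered}
W_{t+1}=AW_t+W_tA'+W_tRW_t\quad\text{on the edges of }H,\\
AW_t,\ RW_t\ \text{and}\ W_tRW_t\ \text{have zero diagonal.}
\end{gathered} \tag{5.3}
$$

### 5.3 The core

Let $T$ be the $3\times3$ matrix with zeros on the diagonal and ones elsewhere. Its eigenvalues are $2,-1,-1$, and

$$
T^2=T+2I,\qquad T^{-1}=\tfrac12(T-I),\qquad T^{-2}=\tfrac14(3I-T).
$$

The *core graph* has vertices $(l,i,a)$, where $l\in\{1,2\}$ is the *layer*, $i$ is a vertex of $H$, and $a\in\{1,2,3\}$. For all $a\ne b$ it has the following edges:

- *variable edges* $(1,i,a)\leftrightarrow(1,h,b)$, whenever $i=h$ or $ih$ is an edge of $H$;
- *variable edges* $(2,i,a)\leftrightarrow(2,h,b)$, whenever $ih$ is an edge of $H$;
- *constant edges* $(1,i,a)\leftrightarrow(2,i,b)$.

Partitioning by layers, define

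$$
C_t=\begin{pmatrix}W_t&I\\I&0\end{pmatrix}\otimes T,\qquad
S_{\rm c}=\begin{pmatrix}U_1\otimes T^2+\sigma I&(I-A)\otimes T\\(I-A')\otimes T&R\otimes T+\rho I\otimes T^2\end{pmatrix}.
$$

The lower right block of $S_{\rm c}$ is positive definite because $\|R\|<\rho$. By taking the Schur complement, we can choose an integer $\sigma$ such that $S_{\rm c}$ is positive definite for all admissible $x$.

The residual $E_t=C_t^{-1}(C_{t+1}-S_{\rm c})C_t^{-1}$ has the blocks

$$
\begin{aligned}
(E_t)_{11}&=-R\otimes T^{-1}-\rho I,\\
(E_t)_{12}&=(A'+RW_t)\otimes T^{-1}+\rho W_t\otimes I,\\
(E_t)_{22}&=(W_{t+1}-AW_t-W_tA'-W_tRW_t)\otimes T^{-1}\\
&\qquad-(U_1+\rho W_t^2)\otimes I-\sigma I\otimes T^{-2}.
\end{aligned}
$$

Reading off the entries with the help of (5.2) and (5.3) gives the following.

**Lemma 3.** *The matrices $E_t$ and $S_{\rm c}-C_1$ vanish on all edges of the core graph. The diagonal entries of $E_t$ are $-\rho$ in layer 1 and $-3\sigma/4$ in layer 2. Those of $S_{\rm c}-C_1$ are $\sigma$ in layer 1 and $2\rho$ in layer 2.*

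### 5.4 Balancing the diagonal

Let $k\ge3$ be a large integer. The vertices of our covariance graph $G$ are the pairs $(v,\omega)$, where $v$ is a core vertex and $\omega\in\{0,1\}^k$. We join $(v,\omega)$ and $(\tilde v,\tilde\omega)$ in three cases:

- $v\tilde v$ is a variable edge;
- $v\tilde v$ is a constant edge and $\omega=\tilde\omega$;
- $v=\tilde v$, and $\omega$ and $\tilde\omega$ differ in exactly one coordinate.

Use the orthonormal basis $\omega\mapsto2^{-k/2}(-1)^{\xi\cdot\omega}$, indexed by $\xi\in\{0,1\}^k$. In this basis a matrix $Z$ on the vertices of $G$ has blocks $Z(\xi,\tilde\xi)$, each indexed by the core vertices. If it is block-diagonal, we write $Z(\xi)$ for its blocks, and then

$$
Z_{(v,\omega),(\tilde v,\tilde\omega)}=2^{-k}\sum_\xi(-1)^{\xi\cdot(\omega+\tilde\omega)}Z(\xi)_{v\tilde v}. \tag{5.4}
$$

Suppose that $Z(\xi)$ depends only on $|\xi|=\sum_i\xi_i$. Then (5.4) gives two criteria.

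(a) We have $Z\in\mathbf L(G)$ if every $Z(\xi)$ vanishes on the core non-edges, its entries on constant edges do not depend on $\xi$, and its diagonal entries are affine in $|\xi|$.

(b) We have $[Z]_G=0$ if every $Z(\xi)$ vanishes on the variable edges, $\sum_\xi Z(\xi)$ vanishes on the constant edges and the diagonal, and $\sum_\xi|\xi|Z(\xi)$ vanishes on the diagonal.

For $m\ge1$, let

$$
B_m=3mI+\begin{pmatrix}0&I\\I&0\end{pmatrix}\otimes T .
$$

Its eigenvalues lie in $[1,3m+2]$. Define $\Sigma_t$ by

$$
\Sigma_t(0)=C_t,\qquad \Sigma_t(\xi)=B_{|\xi|}\quad(\xi\ne0).
$$

The matrix $C_t$ has zero diagonal, so $\Sigma_t\in\mathbf L(G)$ by (a). These matrices will be the iterates. The next lemma supplies the data.

**Lemma 4.** *There are rational symmetric matrices $N_1,N_2,N_3$, independent of $k$, with the following properties. For both $Y_m=N_m$ and $Y_m=B_mN_mB_m$, every $Y_m$ vanishes on the variable edges, $\sum_mY_m$ vanishes on the constant edges, and $\sum_mmY_m$ vanishes on the diagonal. In layers 1 and 2, respectively, the diagonal entries of $\sum_mN_m$ are $\rho$ and $3\sigma/4$, and those of $\sum_mB_mN_mB_m$ are $\sigma$ and $2\rho$.*

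*Proof.* Take $N_m$ block-diagonal over the vertices of $H$, with the same $6\times6$ block at each vertex. Choose this block from the space of symmetric $2\times2$ arrays with entries in $\operatorname{span}(I,T)$. That space is preserved by $N\mapsto B_mNB_m$.

The requirements are then sixteen rational linear equations in eighteen unknowns, and it suffices to show that their left-hand sides are linearly independent. Under the trace inner product, a linear dependence is an identity

$$
\begin{pmatrix}a+\phi T&cT\\cT&b\end{pmatrix}
+\begin{pmatrix}\tau&T\\T&\tau\end{pmatrix}
\begin{pmatrix}u+\chi T&wT\\wT&v\end{pmatrix}
\begin{pmatrix}\tau&T\\T&\tau\end{pmatrix}=0,\qquad\tau=3,6,9.
$$

Here $a,b,u,v$ are affine functions of $\tau$, the numbers $c,w$ are constants, and $\phi,\chi$ are arbitrary functions of $\tau$. The off-diagonal block, divided by $T$, and the lower right block give

$$
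\begin{aligned}
c+\tau(u+v+\chi T)+w(\tau^2+T^2)&=0,\\
b+\tau^2v+(u+2\tau w)T^2+\chi T^3&=0 .
\end{aligned}
$$

Substitute $T^2=T+2I$ and $T^3=3T+2I$. The coefficients of $T$ give $\tau\chi+w=0$ and $u+2\tau w+3\chi=0$.

Hence the polynomial $\tau u+2w\tau^2-3w$, of degree at most two, has three roots. It follows that $w=0$, $u=0$ and $\chi=0$. Next, $c+\tau v$ has three roots, so $c=0$ and $v=0$. Then $a$, $b$ and $\phi$ vanish as well. ∎

Define $S=S(x)$ by $S(0)=S_{\rm c}$ and, for $|\xi|=m\ge1$, by

$$
S(\xi)=B_m-\binom km^{-1}B_mN_mB_m,
$$

where $N_m=0$ for $m>3$. This matrix is positive definite for large $k$. Its entries are polynomials in $x$ with rational coefficients.

The matrix $\Sigma_t^{-1}(\Sigma_{t+1}-S)\Sigma_t^{-1}$ has the block $E_t$ at $\xi=0$ and the block $\binom km^{-1}N_m$ at each $\xi$ with $|\xi|=m\ge1$. Lemmas 3 and 4 and criterion (b) therefore give

$$
[S]_G=\Sigma_1,\qquad\big[\Sigma_t^{-1}(\Sigma_{t+1}-S)\Sigma_t^{-1}\big]_G=0\quad(t\ge1). \tag{5.5}
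$$

### 5.5 Regularity

**Lemma 5.** *If $k$ is sufficiently large, then $\Sigma_t$ is regular for all $t\ge1$ and all admissible $x$.*

*Proof.* Let $K=\Sigma_t^{-1}$. Since $(W_t)$ is uniformly bounded, $\|K\|\le\kappa$ for a constant $\kappa$ independent of $k$, $t$ and $x$. Put $\tau=3|\xi|$. For every $\xi$, including $\xi=0$, the layer blocks of $K(\xi)$ satisfy $K(\xi)_{12}=I\otimes F_\xi$ and $K(\xi)_{11}=I\otimes\tilde F_\xi$, where

$$
F_\xi=T(T^2-\tau^2I)^{-1},\qquad\tilde F_\xi=\tau(\tau^2I-T^2)^{-1}.
$$

In particular, $F_0=T^{-1}$ and $\tilde F_0=0$. We use the following fact.

(∗) *Let $F=F_\xi$, or let $F=\tilde F_\xi$ with $\xi\neq0$. If a $3\times3$ matrix $Q$ has zero diagonal and $T^{-1}QF$ is diagonal, then $Q=0$.*

To prove it, note that $F^{-1}=\alpha I+\beta T$, with $\beta=1-\tau^2/2$ in the first case and $\beta=-1/\tau$ in the second. In both cases $\beta\ne0$. If $Q=T\operatorname{diag}(\lambda)F^{-1}$, then the diagonal of $Q$ is the vector $\beta T\lambda$. Hence $\lambda=0$.

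On the variable edges, the entries of the blocks $Z(\xi,\tilde\xi)$ of a matrix in $\mathbf L(G)$ are restricted only by symmetry. For $l=1,2$, let $\mathbf L_l$ consist of the matrices supported on the variable edges of layer $l$ and on the blocks with $\xi=0$ or $\tilde\xi=0$. Let $\mathbf L_0$ be the orthogonal complement of $\mathbf L_1\oplus\mathbf L_2$ in $\mathbf L(G)$ under the trace inner product.

The form $\mathcal I$ vanishes on $\mathbf L_1\times\mathbf L_1$, because $K(0)_{11}=0$.

Next we show that $\mathcal I$ is positive definite on $\mathbf L_0$. For $Z\in\mathbf L_0$, the blocks with $\xi=0$ come only from the $2^k\times2^k$ submatrices belonging to a constant edge or to a single core vertex. These submatrices have at most $k+1$ non-zero entries per column. By the Cauchy–Schwarz inequality, the blocks with $\xi=0$ or $\tilde\xi=0$ account for at most the fraction $\theta_k=2(k+1)2^{-k}$ of $\operatorname{tr}(Z^2)$. For $\xi\neq0$, the eigenvalues of $K(\xi)$ are at least $(3k+2)^{-1}$. Thus

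$$
\mathcal I(Z,Z)\ge\big\{(1-\theta_k)(3k+2)^{-2}-\theta_k\kappa^2\big\}\operatorname{tr}(Z^2),
$$

and the factor in braces is positive for large $k$.

Now let $Z=Z_0+Z_1+Z_2$, with $Z_l\in\mathbf L_l$, and suppose that $Y=KZK$ satisfies $[Y]_G=0$. We must show that $Z=0$. Subscripts such as $1i,2h$ denote $3\times3$ submatrices.

For an edge $ih$ of $H$, we have $Z(0,\xi)_{2i,1h}=0$, and so

$$
Y(0,\xi)_{1i,1h}=T^{-1}Z(0,\xi)_{2i,2h}F_\xi .
$$

The left-hand side is diagonal, because its off-diagonal entries lie on variable edges. By (∗), $Z_2=0$. Then

$$
0=\mathcal I(Z_0+Z_1,\,Z_0-Z_1)=\mathcal I(Z_0,Z_0),
$$

so $Z_0=0$ and $Z\in\mathbf L_1$. Three kinds of entries remain.

First, for an edge $ih$ of $H$, the matrix $Y(0,\xi)_{2i,2h}=T^{-1}Z(0,\xi)_{1i,1h}F_\xi$ is diagonal. By (∗), $Z(0,\xi)_{1i,1h}=0$.

Second, let $\xi\ne0$. On a constant edge, $[Y]_G=0$ implies $\sum_{\zeta}Y(\zeta,\zeta+\xi)=0$, with addition modulo two. Only $\zeta=0$ and $\zeta=\xi$ can contribute, and $Y(\xi,0)_{2i,1i}=0$ because $\tilde F_0=0$. Hence

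$$
Y(0,\xi)_{2i,1i}=T^{-1}Z(0,\xi)_{1i,1i}\tilde F_\xi
$$

is diagonal. By (∗), $Z(0,\xi)_{1i,1i}=0$.

Third, only the symmetric matrices $Q=Z(0,0)_{1i,1i}$, which have zero diagonal, are left. The diagonal of $Y$ vanishes, and therefore so does that of $T^{-1}QT^{-1}$. This says that each of $q_{12},q_{13},q_{23}$ is the sum of the other two. Thus $Q=0$. ∎

### 5.6 Universality

By (5.5) and Lemma 5, the run for $S(x)$ is defined and $\Sigma^{(t)}=\Sigma_t$ for all $t\ge1$. By (5.4), its entries on the variable edges of layer 1 are the entries of $2^{-k}W_t$. The block $C_t$ is invertible and has trace zero, and the same is true of every accumulation point of $(C_t)$. Taking $e=9j$, we have proved the following.

**Theorem 6.** *Let $f:\mathbb R^d\to\mathbb R^d$ be a polynomial map with rational coefficients and let $M$ be a positive integer. One can construct a graph $G$ with $d$ marked edges, positive integers $e$ and $k$, and a polynomial map $x\mapsto S(x)$ with rational coefficients, such that the following holds whenever the orbit $(f^n(x))_{n\ge0}$ lies in $[-M,M]^d$.*

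*(i) The matrix $S(x)$ is positive definite, and its run on $G$ is defined and bounded.*

*(ii) For every $n\ge0$, the entries of $\Sigma^{(en+1)}$ on the marked edges form the vector $2^{-k}f^n(x)$.*

*(iii) The run converges if and only if the orbit converges.*

*(iv) All iterates after the starting value, and all accumulation points of the run, are indefinite.*

**Example 7.** The identity map gives runs that converge to an indefinite solution of the likelihood equations. The map $f(x)=4x(1-x)$, with $x\in[0,1]$, gives a single graph on which one estimated covariance follows any prescribed orbit of the logistic map, up to a fixed scale factor and slowdown. In particular, the accumulation points of this covariance can fill an interval.

## 6. Undecidability of convergence

### 6.1 Counter machines

We use machines with a finite state set $Q$, a halting state $q_*$ and two non-negative integer counters. Each state $q\ne q_*$ specifies an *active* counter, an integer $\iota(q)\ge0$ and two successors, $q^+$ and $q^0$.

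- If the active counter is positive, it is decreased by one, the other counter is increased by $\iota(q)$, and the machine moves to $q^+$. The same counter is active in $q^+$.
- If the active counter is zero, the machine moves to $q^0$. Either $q^0=q_*$, or the other counter is active in $q^0$.

A computation thus consists of *phases*. In each phase the active counter runs down to zero and is then found to be zero.

There is a machine of this type for which it is undecidable whether the computation from counters $(n,0)$ halts. This is Minsky's (1967, Ch. 14) reduction. The registers of a universal register machine are stored as the exponents of distinct primes in one integer. Each instruction then multiplies this integer by a prime $p$, or tests for divisibility by $p$ and divides if possible. Two phases carry out such an instruction. The first moves the integer to the second counter and records its residue modulo $p$ in the state. The second moves it back, adding $p$ at each step, one at each step, or one at every $p$-th step.

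### 6.2 Simulation by a polynomial map

**Lemma 8.** *For each such machine there are a polynomial map $f$ with rational coefficients and a computable sequence of rational points $x(n)$ whose orbits lie in $[-2,2]^{|Q|+2}$, such that the orbit of $x(n)$ converges if and only if the machine halts from counters $(n,0)$.*

*Proof.* A point is a pair $(\pi,u)\in\mathbb R^Q\times\mathbb R^2$. We represent the state $q$ by the unit vector $1_q$, and the counters $(c_1,c_2)$ by $u=(2^{-c_1},2^{-c_2})$. Let $x(n)$ represent the initial configuration.

Let $\epsilon>0$ be small. There is a polynomial $\zeta$ with rational coefficients such that $|\zeta|\le2$ on $[-2,2]$ and

$$
|\zeta(y)|\le\epsilon|y|\ \text{ on }[-2,\tfrac23],\qquad|1-\zeta(y)|\le\epsilon y\ \text{ on }[\tfrac34,2].
$$

To obtain $\zeta(y)/y$, approximate uniformly the continuous function that is $0$ on the first interval, $1/y$ on the second, and linear in between.

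For a state $q\neq q_*$ with active counter $i$, define $\mu^+_q\in\mathbb R^2$ to have $2$ in place $i$ and $2^{-\iota(q)}$ in the other place. Define $\mu_q^0$ to have $2-u_i$ in place $i$ and $1$ in the other place. Put

$$
\Psi_q(u)=\{1-\zeta(u_i)\}\,(1_{q^+},\mu_q^+)+\zeta(u_i)\,(1_{q^0},\mu_q^0),\qquad\Psi_{q_*}(u)=(1_{q_*},0).
$$

The map is $f(\pi,u)=(\pi^+,\mu_1u_1,\mu_2u_2)$, where

$$
(\pi^+,\mu)=\sum_{q\in Q}(3\pi_q^2-2\pi_q^3)\,\Psi_q(u).
$$

We compare the orbit with the true computation. At time $t$, let $q_t$ be the true state and $a_t$ the value of the active counter. Define the state error $e_t=\|\pi-1_{q_t}\|_\infty$ and the counter errors $\eta_i=\log(2^{c_i}u_i)$. All errors are initially zero.

Suppose that $e_t\le1$ and $|\eta_1|,|\eta_2|\le1/4$. Then $u_i\le2/3$ if $c_i>0$, and $3/4\le u_i\le4/3$ if $c_i=0$. The polynomial $3y^2-2y^3$ fixes $0$ and $1$ and has zero derivative at both. Hence, before halting, each coordinate of $(\pi^+,\mu)$ differs from that of the correct branch, $(1_{q^+},\mu_q^+)$ or $(1_{q^0},\mu_q^0)$ with $q=q_t$, by at most

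$$
\delta_t=C\big(e_t^2+\epsilon\,2^{-a_t}\big).
$$

The constant $C\ge1$ depends only on the machine.

In particular, $e_{t+1}\le\delta_t$. If $4C^2\epsilon\le1$, induction gives $e_t\le2C\epsilon$, and so $\delta_t\le e_t/2+C\epsilon2^{-a_t}$. Within a phase the values $a_t$ are distinct. Summing over any initial part of a phase therefore gives

$$
\sum\delta_t\le C\epsilon+\tfrac12\sum\delta_t+2C\epsilon,\qquad\text{that is,}\qquad\sum\delta_t\le6C\epsilon .
$$

The correct multipliers are bounded away from zero. For small $\epsilon$, the deviations from them thus change each $\eta_i$ by at most $C_1\epsilon$ in total during a phase, however long the phase is. Again $C_1$ depends only on the machine.

The correct multipliers themselves leave the $\eta_i$ unchanged, with one exception. In the last step of a phase, the active coordinate $u_i$ becomes $u_i(2-u_i)=1-(1-u_i)^2$. This replaces its error $\eta_i$ by one of absolute value at most $2\eta_i^2$.

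Assume also that $32C_1\epsilon\le1$. Suppose that a phase begins with error at most $3C_1\epsilon$ in the active counter and at most $2C_1\epsilon$ in the other. Both errors then stay at most $4C_1\epsilon<1/4$ throughout the phase. At its end, the newly active counter has error at most $3C_1\epsilon$. The emptied counter has error at most

$$
2(4C_1\epsilon)^2+C_1\epsilon\le2C_1\epsilon .
$$

By induction, the orbit follows the computation, and lies in $[-2,2]^{|Q|+2}$, for as long as the computation lasts.

If the machine never halts, its state changes infinitely often. Since $e_t\le2C\epsilon<1/4$ for small $\epsilon$, the orbit does not converge. If it halts, then from that time on

$$
e_{t+1}\le Ce_t^2\le e_t/2,\qquad|\mu_i|\le Ce_t^2\le\tfrac12 .
$$

The orbit then stays in the cube and converges to $(1_{q_*},0)$. ∎

### 6.3 Convergence

Apply Lemma 8 to the universal machine of §6.1, and apply Theorem 6 to the resulting map with $M=2$. The graph depends only on the map. Putting $S_n=S(x(n))$, we obtain our main result.

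**Theorem 9.** *There are a graph $G$ and a computable sequence of rational positive definite matrices $S_n$, all with defined and bounded runs on $G$, such that the set of $n$ for which the run converges is undecidable. In particular, no algorithm decides, from a rational positive definite $S$, whether Anderson's algorithm on this graph converges from the identity.*

## 7. Discussion

Theorem 2 shows that guaranteed convergence of Anderson's algorithm is confined to a very small class of graphs. Failure is not simply a consequence of a multimodal likelihood. The model for the three-leaf star has an explicit ML estimate, but (4.1) computes its regression coefficients by Jacobi iteration, which can diverge. Theorem 9 shows that, for general graphs, the data that lead to convergence have no effective description.

The two kinds of negative result differ in scope. The oscillation in §4.3 needs only four variables, stays within the positive definite cone and has positive probability. The graph in Theorem 9 is very large, the matrices $S_n$ are specially constructed, and the iterates are indefinite. Neither result applies to versions of the algorithm with a line search. Nor do they apply to Iterative Conditional Fitting, which preserves positive definiteness and never decreases the likelihood.

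Two questions remain open. We do not know whether convergence to a *positive definite* limit is also undecidable. We also do not know whether the four-cycle fails on a set of positive measure, since (1.1) is a single example. The second question would have to be settled in order to classify the graphs on which the algorithm converges almost surely.
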